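\documentclass[11pt]{article}

\usepackage{amsmath,amsfonts,amssymb}
\usepackage{amsthm}
\usepackage{a4wide}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\Id}{\mathrm{Id}}

\begin{document}

\title{A sharp power law for finite time stability of linear\\
generalized proportional fractional delayed systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

% -----------------------------------------------

\begin{abstract}
Zitane and Torres gave finite time stability criteria for generalized
proportional fractional systems with order $\alpha\in(0,1)$, proportionality
parameter $\mu$, delay $\tau$ and an exponentially weighted right-hand side.
Their conditions are criteria for a rescaled Caputo system. In the linear
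case, we determine up to a constant factor the best conclusion that can be
drawn from the gain, or worst-case overshoot, of that Caputo system on $[0,T]$.
Let $\mu<1$ and $N=\lceil T/\tau\rceil$. If the Caputo gain is at most $m$,
then the proportional gain is at most $Cm^{N}$, with $C$ independent of the
matrices and of the dimension. For $m$ above a constant $K_\alpha$, systems of
dimension $2N+2$ come arbitrarily close to $m^{N}$. For $T>\tau$, we also show
that the gain, as a function of $\mu$ on a compact subset of $(0,1]$, can
approximate any continuous $h$ with $\min h\geq K_\alpha$ and
$\max h\leq(\min h)^{N}$. On short intervals, and when $T/\tau$ is not an
integer, the last inequality is necessary up to a constant factor.
\end{abstract}

% -----------------------------------------------

\section{Introduction}

Finite time stability asks whether the trajectories that start in a ball of
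radius $c_1$ remain in a ball of radius $c_2$ up to a time $T$. For Caputo
systems with delay, sufficient conditions have been derived from integral
inequalities \cite{DuLu,Lazarevic}, the method of steps \cite{DuJia}, delayed
Mittag-Leffler matrices \cite{Li}, fixed point arguments \cite{Makhlouf} and
Halanay inequalities \cite{Nguyen}. Less is known for the generalized
proportional derivative of Jarad et al.~\cite{GPF}; see \cite{Bohner} for a
Lyapunov approach.

Zitane and Torres \cite{ZT} studied the generalized proportional fractional
system (GPFS)
\begin{equation}
\label{sys}
\left\{
\begin{array}{ll}
{}^C\!D_{0}^{\alpha,\mu}y(t)
=\exp\left(\frac{\mu-1}{\mu}t\right)
\left[Ay(t)+By(t-\tau)+f(t,y(t),y(t-\tau))\right], & t\in[0,T],\\
y(t)=\phi(t), & t\in[-\tau,0],
\end{array}
\right.
\end{equation}
with $\alpha\in(0,1)$, $\mu\in(0,1]$, real $n\times n$ matrices $A$ and $B$,
a continuous history $\phi$, and a Lipschitz term $f$ vanishing at the origin.
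Their first criterion, for $f=0$, is
\begin{equation}
\label{ZT1}
\left(1+\frac{(\|A\|+\|B\|)T^{\alpha}}{\mu^{\alpha}\Gamma(\alpha+1)}\right)
E_{\alpha}\left(\frac{(\|A\|+\|B\|)T^{\alpha}}{\mu^{\alpha}}\right)
\leq\frac{c_2}{c_1}.
\end{equation}
The second one comes from H\"older's inequality and allows $f\neq0$.
Tempered versions appear in \cite{ZT2}. In both criteria, $\mu$ enters only
through $\mu^{-\alpha}A$, $\mu^{-\alpha}B$ and $\mu^{-\alpha}f$. They are
therefore criteria for the Caputo system
\begin{equation}
\label{comp}
{}^C\!D_{0}^{\alpha,1}y(t)
=\mu^{-\alpha}\left[Ay(t)+By(t-\tau)+f(t,y(t),y(t-\tau))\right],
\quad t\in[0,T],
\end{equation}
which we call the \emph{companion} of \eqref{sys}.

These criteria see only the norms of the matrices, and \eqref{ZT1} can be off
by a factor exponential in $\|A\|^{1/\alpha}$ (Example~\ref{ex1}). The natural
way to improve them is to use a sharper estimate for the companion, ideally its
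exact \emph{gain}, that is, the supremum of $\|y(t)\|$ over $t\in[0,T]$ and over
histories of norm at most one. One might expect such an estimate to pass to
\eqref{sys} without loss. Indeed, the proportional derivative is an exponential
conjugate of the Caputo one \cite{Fernandez}, and the exponential factors
discarded in \cite{ZT} do not exceed one. We show that there is a loss, and we
find its exact order. Let $f=0$ and $N=\lceil T/\tau\rceil$, and let $K_\alpha$
be the constant \eqref{Kalpha}, which depends only on $\alpha$. Our results are
the following.
\begin{description}
\item[(i)] If the companion has gain at most $m$, then \eqref{sys} has gain at
most $Cm^{N}$, where $C$ depends only on $\alpha,\mu,\tau,T$
(Theorem~\ref{thm1}). Every Caputo criterion thus yields a criterion for the GPFS.

\item[(ii)] For every $\mu<1$ and $m>K_\alpha$, this bound cannot be replaced
by any number below $m^{N}$, even in dimension $2N+2$ (Theorem~\ref{thm3}).

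\item[(iii)] Let $T>\tau$. Every continuous function $h$ on a compact subset of
$(0,1]$ with $\min h\geq K_\alpha$ and $\max h\leq(\min h)^{N}$ is a uniform
limit of gains, viewed as functions of $\mu$. On short intervals, and for
$T/\tau\notin\mathbb{N}$, the second inequality is necessary up to a constant
factor (Theorem~\ref{thm3}). In particular, for $c_2/c_1>K_\alpha$, stability
and instability can be prescribed on any two disjoint compact sets of values of
$\mu$ (Example~\ref{ex3}).
\end{description}

The lower bounds come from a resonance created by the weight in \eqref{sys}.
An oscillating mode slows down exponentially, so its delayed copy has a higher
frequency, and the ratio of the two frequencies is constant in time. A chain of
modes tuned to this ratio amplifies the history once per delay interval, but
only for $\mu$ near one chosen value.

The criteria cited above are sufficient conditions, and we know of no earlier
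dimension-free comparison of gains, or matching lower bound, for the delayed
system \eqref{sys}. Several of our tools have precedents. Similarity of Volterra
operators to integration operators was studied by Kalisch \cite{Kalisch} and,
for fractional orders, by Malamud \cite{Malamud}; Lemma~\ref{lem:sim} is an
explicit similarity of this kind. A scalar fractional equation with an
exponential coefficient and no delay is solved in \cite{Boudabsa}. The
exponential change of time between constant and proportional delays is classical
\cite{Kato}, as are averaging and stability switches with respect to the delay
\cite{Cooke}.

% -----------------------------------------------

\section{Preliminaries}

The order $\alpha\in(0,1)$ is fixed. Vectors carry the Euclidean norm and
matrices the spectral norm. We write $\|\phi\|_C$ for the supremum norm on
$[-\tau,0]$, and norms of integral operators refer to the supremum norm.
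Convolution on $[0,\infty)$ is denoted by $*$, and
$I^{\beta}u=(t^{\beta-1}/\Gamma(\beta))*u$.

To a triple $\theta=(\mu,\tau,T)\in(0,1]\times(0,\infty)^2$ we attach
\[
\lambda=\frac{1-\mu}{\mu},\qquad \nu=\frac{\lambda}{\alpha},\qquad
\sigma(t)=\frac1\mu\int_0^t e^{-\nu s}\dd s,\qquad
q=e^{\nu\tau},\qquad N=\left\lceil\frac{T}{\tau}\right\rceil,
\]
adding a subscript $\theta$ when needed. The function $\sigma$ is increasing and
concave, and
\begin{equation}
\label{doppler}
\sigma(t-\tau)=q\,(\sigma(t)-\sigma(\tau)),\quad t\geq\tau.
\end{equation}

\begin{definition}[See \cite{GPF}]
The generalized proportional integral and the corresponding Caputo derivative are
\[
I_0^{\beta,\mu}u=\mu^{-\beta}e^{-\lambda t}I^{\beta}\left(e^{\lambda t}u\right),
\qquad
{}^C\!D_0^{\alpha,\mu}u=I_0^{1-\alpha,\mu}\left((1-\mu)u+\mu u'\right).
\]
\end{definition}

As in \cite{ZT}, solutions of \eqref{sys} are mild solutions. They are continuous,
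equal to $\phi$ on $[-\tau,0]$, and satisfy
\[
y=e^{-\lambda t}\phi(0)+V\left[Ay+By(\cdot-\tau)+f\right],
\qquad V=\mu^{-\alpha}e^{-\lambda t}I^{\alpha},
\]
on $[0,T]$. From now on $f=0$, except at the end of Example~\ref{ex2}. The
Neumann series gives
\begin{equation}
\label{voc}
y=X\phi(0)+\mathcal{R}By(\cdot-\tau),\qquad
X=(\Id-VA)^{-1}e^{-\lambda t},\qquad \mathcal{R}=(\Id-VA)^{-1}V,
\end{equation}
where $X$ is a matrix function and $\mathcal{R}$ is a Volterra operator with a
weakly singular kernel.

\begin{definition}
System \eqref{sys} is finite time stable with respect to $\{c_1,c_2,T\}$ when
$\|\phi\|_C\leq c_1$ implies $\|y(t)\|<c_2$ on $[0,T]$. Its gain is
\[
G_\theta=G_\theta(A,B)=\sup\left\{\|y(t)\|:\ 0\leq t\leq T,\ \|\phi\|_C\leq1\right\}\geq1.
\]
\end{definition}

\begin{remark}
By linearity, the system is finite time stable if $G_\theta<c_2/c_1$, and it is
not if $G_\theta>c_2/c_1$. The substitution $t=\mu x$ shows that the companion
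\eqref{comp} has gain $G_{\theta^c}(A,B)$, where $\theta^c=(1,\tau/\mu,T/\mu)$.
\end{remark}

Let $E_{\alpha,\beta}(\zeta)=\sum_{j\geq0}\zeta^j/\Gamma(\alpha j+\beta)$ and
$E_\alpha=E_{\alpha,1}$, and put
\[
E(x)=E_\alpha(Ax^\alpha),\qquad k(x)=x^{\alpha-1}E_{\alpha,\alpha}(Ax^\alpha).
\]
Summing the Neumann series, one has, for a constant vector $v$ and a bounded
function $u$,
\begin{equation}
\label{neumann}
(\Id-AI^\alpha)^{-1}v=Ev,\quad
(\Id-AI^\alpha)^{-1}I^\alpha u=k*u,\quad
(\Id-AI^\alpha)^{-1}I^1u=E*u.
\end{equation}
We measure the Caputo system with an external input by
\[
H(S)=\sup\left\{\|E(x)v+(k*Bu)(x)\|:\ 0\leq x\leq S,\ \|v\|\leq1,\ \|u\|_\infty\leq1\right\}.
\]
The function $H\geq1$ is nondecreasing and does not depend on $\theta$.

\begin{lemma}[See {\cite[Theorem~1.3]{Podlubny}}]
\label{lem:ML}
There is a constant $C_\alpha$ such that, for $p\neq0$ with
$\pi/2\leq|\arg p|\leq3\pi/4$, and with principal powers,
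\[
\left|E_\alpha(p^\alpha)-\frac{e^{p}}{\alpha}\right|\leq\frac{C_\alpha}{(1+|p|)^{\alpha}},
\qquad
\left|\alpha p^{\alpha-1}E_{\alpha,\alpha}(p^\alpha)-e^{p}\right|
\leq\frac{C_\alpha|p|^{\alpha-1}}{(1+|p|)^{2\alpha}}.
\]
\end{lemma}

For bounded $p$ both estimates are clear. For large $p$ they follow from the
cited expansion
\[
E_{\alpha,\beta}(\zeta)=\frac1\alpha\zeta^{(1-\beta)/\alpha}\exp\left(\zeta^{1/\alpha}\right)
-\frac{\zeta^{-1}}{\Gamma(\beta-\alpha)}+O(|\zeta|^{-2}),
\qquad |\arg\zeta|\leq\frac{3\pi\alpha}{4},
\]
whose middle term vanishes when $\beta=\alpha$. The first estimate shows that
\begin{equation}
\label{Kalpha}
K_\alpha=\sup\left\{|E_\alpha(p^\alpha)|:\ \pi/2\leq|\arg p|\leq3\pi/4\right\}
\end{equation}
satisfies $1/\alpha\leq K_\alpha<\infty$.

% -----------------------------------------------

\section{Sharp finite time stability bounds for delayed GPFSs}

Unless stated otherwise, constants $C$ are independent of $n$, $A$ and $B$. They
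stay bounded when $\mu$ ranges over a compact subset of $(0,1]$ and the other
parameters are fixed.

We first remove the weight. Let $b=(1+\alpha)\nu/2$ and
$(\Sigma v)(t)=e^{-bt}v(\sigma(t))$. Let $\mathcal{C}u=\psi*u$, where $\psi=0$
for $\mu=1$ and otherwise
\[
\psi(r)=\frac{\ell(r)}{e^{\lambda r}-1},\qquad
\ell(r)=\frac1r\left(\alpha-\frac{\sinh(\lambda r/2)}{\sinh(\nu r/2)}\right).
\]
The bracket vanishes to second order at $r=0$. Hence
$\psi(r)=\lambda\psi_0(\lambda r)$, where $\psi_0$ is smooth on $[0,\infty)$ and
depends only on $\alpha$. Set
\[
U=e^{\mathcal{C}}\Sigma,\qquad \eta=U^{-1}e^{-\lambda t}.
\]
For each $t\leq T$, the operator $U$ maps $L^\infty(0,\sigma(t))$ onto
$L^\infty(0,t)$, with $\|U^{\pm1}\|\leq C$. It is built from scalar kernels, so
it commutes with constant matrices and these bounds do not depend on $n$. Since
$\mathcal{C}$ is bounded on $C^2[0,T]$, we also have $\|\eta\|_{C^2}\leq C$.
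Finally, $\eta(0)=1$.

\begin{lemma}
\label{lem:sim}
One has $VU=UI^\alpha$. Consequently,
\begin{equation}
\label{rep}
\mathcal{R}u=U\left(k*U^{-1}u\right),\qquad X=U(E+\eta'*E).
\end{equation}
\end{lemma}

\begin{proof}
For $\mu=1$ we have $U=\Id$ and $V=I^\alpha$. Let $\mu<1$. With $r=t-s$,
\[
\sigma(t)-\sigma(s)=\frac{e^{-\nu t}}{\mu}\,e^{\nu r/2}\,\frac2\nu\sinh\frac{\nu r}{2},
\qquad \sigma'(s)=\frac{e^{-\nu t}}{\mu}\,e^{\nu r}.
\]
By the choice of $b$, this gives
\[
\Sigma I^\alpha\Sigma^{-1}u=\mu^{-\alpha}e^{-\lambda t}(g*u),\qquad
g(r)=\frac{1}{\Gamma(\alpha)}\left(\frac2\nu\sinh\frac{\nu r}{2}\right)^{\alpha-1}.
\]
The Laplace transform of $g$ is a beta integral. For $p>0$ and $x=p/\nu$,
\[
p^\alpha\widehat g(p)=x^\alpha\,
\frac{\Gamma\left(x+\frac{1-\alpha}{2}\right)}{\Gamma\left(x+\frac{1+\alpha}{2}\right)}.
\]
We use Malmst\'en's formula \cite[\S1.9]{Erdelyi} and Frullani's integral,
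\[
\log\Gamma(x)=\int_0^\infty\left((x-1)e^{-r}-\frac{e^{-r}-e^{-xr}}{1-e^{-r}}\right)\frac{\mathrm{d}r}{r},
\qquad
\log x=\int_0^\infty\left(e^{-r}-e^{-xr}\right)\frac{\mathrm{d}r}{r}.
\]
They yield
\[
\log\left(p^\alpha\widehat g(p)\right)
=\int_0^\infty e^{-xr}\left(\frac{\sinh(\alpha r/2)}{\sinh(r/2)}-\alpha\right)\frac{\mathrm{d}r}{r}
=-\widehat\ell(p).
\]
Let $\mathcal{C}_1$ be convolution with $e^{\lambda r}\psi(r)$. Then
$\mathcal{C}_1-\mathcal{C}$ is convolution with the bounded function $\ell$, so
uniqueness of Laplace transforms gives
$g*u=e^{\mathcal{C}-\mathcal{C}_1}I^\alpha u$. Moreover,
$\mathcal{C}(e^{-\lambda t}u)=e^{-\lambda t}\mathcal{C}_1u$. As convolutions commute,
\[
UI^\alpha\Sigma^{-1}u=\mu^{-\alpha}e^{-\lambda t}e^{\mathcal{C}_1}(g*u)
=\mu^{-\alpha}e^{-\lambda t}I^\alpha e^{\mathcal{C}}u=VU\Sigma^{-1}u.
\]
Formulas \eqref{rep} now follow from \eqref{voc}, \eqref{neumann} and
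$\eta=1+I^1\eta'$.
\end{proof}

\begin{lemma}
\label{lem:est}
Let $0\leq s\leq t\leq T$, and let $u$ be a bounded function that vanishes on
$[0,s)$. Then
\begin{equation}
\label{direct}
\|X(t)\|\leq CH(\sigma(t)),\qquad
\|(\mathcal{R}Bu)(t)\|\leq CH(\sigma(t)-\sigma(s))\,\|u\|_\infty.
\end{equation}
In the opposite direction,
\begin{equation}
\label{inverse}
H\left(\sigma(\min\{\tau,T\})\right)\leq CG_\theta.
\end{equation}
\end{lemma}

\begin{proof}
The function $U^{-1}u$ vanishes on $[0,\sigma(s))$, and convolution commutes with
translations. Thus \eqref{direct} follows from \eqref{rep}.

For \eqref{inverse}, we work on $[0,\min\{\tau,T\}]$, where
$y=X\phi(0)+\mathcal{R}B\phi(\cdot-\tau)$. Given $\|v\|\leq1$ and
$\|u\|_\infty\leq1$, there are continuous histories $\phi_i$ with
$\|\phi_i\|_C\leq1$, $\phi_i(0)=v$ and $\phi_i(\cdot-\tau)\to u$ almost
everywhere. Dominated convergence gives
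$\|Xv+\mathcal{R}Bu\|_\infty\leq G_\theta$. Hence $\|X\|_\infty\leq G_\theta$ and
$\|\mathcal{R}B\|\leq G_\theta$ on this interval. By \eqref{rep},
\[
k*Bu=U^{-1}\mathcal{R}BUu,\qquad E+\eta'*E=U^{-1}X.
\]
The first identity bounds the input term in $H$ by $CG_\theta$. The second one,
with the classical Gr\"onwall inequality, bounds $E$ by $CG_\theta$.
\end{proof}

The matrices $E(x)$ do not form a semigroup. The next lemma replaces the
semigroup law, at the price of a small overlap between the time intervals.

\begin{lemma}
\label{lem:restart}
If $S_1,S_2>0$ and $0<S<S_1+S_2$, then $H(S)\leq CH(S_1)H(S_2)$, where $C$
depends only on $\alpha,S,S_1,S_2$.
\end{lemma}

\begin{proof}
We may assume $S>\max\{S_1,S_2\}$. Choose a smooth $\chi$ with values in $[0,1]$,
equal to $0$ on $[0,S-S_2]$ and to $1$ on $[S_1,\infty)$. For $0\leq r\leq x$, put
\[
\Lambda(x,r)=\frac{1}{\Gamma(\alpha)\Gamma(1-\alpha)}
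\int_0^1\xi^{-\alpha}(1-\xi)^{\alpha}\,\chi'(r+\xi(x-r))\dd\xi.
\]
This function is smooth, and it vanishes when $r\geq S_1$ or $x\leq S-S_2$.
We claim that
\begin{equation}
\label{abel}
\int_s^x\Lambda(x,r)(r-s)^{\alpha-1}\dd r=(x-s)^{\alpha-1}(\chi(x)-\chi(s)),
\quad 0\leq s<x.
\end{equation}
For fixed $s$ and $x$, both sides are continuous linear functionals of
$\chi\in C^1[s,x]$ that vanish on constants. It is thus enough to test
$\chi(r)=-(x-r)^j$, $j\geq1$. In that case
\[
\Lambda(x,r)=\frac{\Gamma(\alpha+j)}{\Gamma(\alpha)\,(j-1)!}\,(x-r)^{j-1},
\]
and both sides of \eqref{abel} equal $(x-s)^{j+\alpha-1}$.

Let $z=Ev+k*Bu$ with $\|v\|\leq1$ and $\|u\|_\infty\leq1$. Then $z=v+I^\alpha F$,
where $F=Az+Bu$. By \eqref{abel} and Fubini's theorem,
\[
\chi z=I^\alpha(\chi F)+\Psi,\qquad
\Psi(x)=\chi(x)v+\int_0^x\Lambda(x,r)(z(r)-v)\dd r.
\]
The function $\Psi$ is $C^1$, vanishes on $[0,S-S_2]$, and involves only the values
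of $z$ on $[0,S_1]$. Hence $\|\Psi'\|\leq CH(S_1)$ on $[0,S]$. Since
$\chi F=A\chi z+B\chi u$, the identities \eqref{neumann} give
\[
\chi z=k*B\chi u+E*\Psi'.
\]
Both $\chi u$ and $\Psi'$ vanish on $[0,S-S_2]$, so
$\|\chi z\|\leq H(S_2)+CS_2H(S_2)H(S_1)$ on $[0,S]$. This bounds $z$ on $[S_1,S]$.
On $[0,S_1]$ we already have $\|z\|\leq H(S_1)$.
\end{proof}

We can now pass from one set of parameters to another.

\begin{theorem}
\label{thm1}
Let $\theta=(\mu,\tau,T)$, $\bar\theta=(\bar\mu,\bar\tau,\bar T)$ and
$N=\lceil T/\tau\rceil$. Suppose that
\begin{equation}
\label{clock}
\sigma_\theta(T/N)<\sigma_{\bar\theta}\left(\min\{\bar\tau,\bar T\}\right).
\end{equation}
Then there is $C=C(\alpha,\theta,\bar\theta)$ such that, for all $n$, $A$ and $B$,
\[
G_\theta(A,B)\leq C\,G_{\bar\theta}(A,B)^{N}.
\]
The constant is uniform when $\mu$ and $\bar\mu$ range over compact subsets of
$(0,1]$ on which \eqref{clock} holds. For $\mu<1$, condition \eqref{clock} is always
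satisfied by $\bar\theta=\theta^c$. Thus \eqref{sys}, with $f=0$, is finite time
stable with respect to $\{c_1,c_2,T\}$ whenever $CG_{\theta^c}^{N}<c_2/c_1$.
\end{theorem}

\begin{proof}
Let $d=T/N$, so that $d\leq\min\{\tau,T\}$. Let $S'<S$ be the two sides of
\eqref{clock}. For the uniform statement, take instead the maximum of the left
side and the minimum of the right side. Since $jS'<(j-1)S'+S$,
Lemma~\ref{lem:restart} and \eqref{inverse} give, by induction,
\begin{equation}
\label{powers}
H(jS')\leq CH(S)^j\leq CG_{\bar\theta}^{\,j},\quad 1\leq j\leq N.
\end{equation}
Let $y$ be a solution for the triple $\theta$ with $\|\phi\|_C\leq1$, and put
$Y_j=\sup_{[-\tau,jd]}\|y\|$, so that $Y_0\leq1$. On $[id,(i+1)d)$ we have
$\|y(\cdot-\tau)\|\leq Y_i$. By concavity,
$\sigma_\theta(jd)-\sigma_\theta(id)\leq(j-i)S'$ for $i<j$. Splitting the delayed
term of \eqref{voc} along these intervals, and using \eqref{direct} and
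\eqref{powers}, we get
\[
Y_j\leq CG_{\bar\theta}^{\,j}+C\sum_{i=0}^{j-1}G_{\bar\theta}^{\,j-i}\,Y_i,
\quad 1\leq j\leq N.
\]
Hence $Y_N\leq CG_{\bar\theta}^{N}$. Finally, if $\mu<1$, then
$\sigma_\theta(d)<d/\mu\leq\min\{\tau,T\}/\mu$, which is \eqref{clock} for
$\bar\theta=\theta^c$.
\end{proof}

\begin{remark}
If $T\leq\tau$, then Lemma~\ref{lem:est} gives
$C^{-1}H(\sigma(T))\leq G_\theta\leq CH(\sigma(T))$. Up to constant factors, the
gain is then a nondecreasing function of the single number $\sigma(T)$.
\end{remark}

For $T>\tau$ a second number matters, namely the ratio $q$ in \eqref{doppler}.
The next theorem prescribes how the gain depends on it.

\begin{theorem}
\label{thm2}
Let $\mathcal{P}$ be a finite union of sets $M\times\{\tau\}\times\{T\}$, with
$M\subset(0,1]$ compact, and let
$q(\mathcal{P})=\{q_\theta:\theta\in\mathcal{P}\}$. Let $m\geq K_\alpha$, let
$\kappa:q(\mathcal{P})\to[1,m]$ be continuous, and let $\varepsilon>0$. There are
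$n$ and real $n\times n$ matrices $A$, $B$ such that
\begin{equation}
\label{profile}
m\,\kappa(q_\theta)^{N_\theta-1}-\varepsilon\leq G_\theta(A,B)
\leq m\,\kappa(q_\theta)^{N_\theta-1}+\varepsilon,\quad\forall\theta\in\mathcal{P}.
\end{equation}
If the lower estimate is required at only one point of $\mathcal{P}$, one can take
$n=2\max_{\mathcal{P}}N_\theta+2$.
\end{theorem}

\begin{proof}
We use complex matrices and identify $\mathbb{C}$ isometrically with
$\mathbb{R}^2$. Let $J=\max_{\mathcal{P}}N_\theta$, let $\omega\geq\gamma\geq1$, and
let $Q$ be a finite nonempty subset of $q(\mathcal{P})\subset[1,\infty)$. Take an
orthonormal basis $e_{\rho,j}$, indexed by $\rho\in Q$ and $0\leq j\leq J$. Let
$\Omega$ be the diagonal matrix with entries
\[
\omega_{\rho,0}=-\omega,\qquad \omega_{\rho,j}=\rho^{\,j-1}\omega\quad(1\leq j\leq J),
\]
and let $W$ be the weighted shift
\[
We_{\rho,0}=m\,e_{\rho,1},\qquad
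We_{\rho,j}=\kappa(\rho)\,e_{\rho,j+1}\quad(1\leq j<J),\qquad We_{\rho,J}=0.
\]
The norm of a weighted shift is the largest modulus of its weights, so $\|W\|=m$.
Define
\begin{equation}
\label{AB}
P=\mathrm{i}\Omega-\gamma\,\Id,\qquad A=P^\alpha,\qquad B=\alpha\gamma P^{\alpha-1}W.
\end{equation}
In this proof, $C$ and the symbols $O(\cdot)$ and $o(1)$, as $\omega\to\infty$, may
depend on $\alpha$, $\mathcal{P}$, $m$, $\gamma$ and the number $\delta$ of Step~2.
They are uniform in $Q$, in $\theta\in\mathcal{P}$ and in $\|\phi\|_C\leq1$.

\medskip
\noindent\emph{Step 1: reduction to a first order system.} Put
\[
Z(t,s)=e^{-b(t-s)}e^{P(\sigma(t)-\sigma(s))},\qquad
(\mathcal{K}u)(t)=\gamma\int_0^tZ(t,s)u(s)\sigma'(s)\dd s.
\]
Define $z=\phi$ on $[-\tau,0)$ and, by steps,
\begin{equation}
\label{env}
z(t)=\alpha^{-1}Z(t,0)\phi(0)+\left(\mathcal{K}Wz(\cdot-\tau)\right)(t),\quad t\in[0,T].
\end{equation}
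We compare $z$ with the solution $y$ of \eqref{sys}. The entries of the diagonal
matrix $P$ lie in the sector of Lemma~\ref{lem:ML} and have modulus at least
$\omega$. The bounds in that lemma decrease with $|p|$, so
\begin{equation}
\label{MLmat}
\left\|E(x)-\alpha^{-1}e^{Px}\right\|\leq\frac{C}{(1+\omega x)^{\alpha}},\qquad
\int_0^\infty\left\|k(x)B-\gamma e^{Px}W\right\|\dd x\leq\frac{C}{\omega}.
\end{equation}
Also, $\|e^{Px}\|=e^{-\gamma x}$ and $\|P^{-1}\|\leq1/\omega$. Let $g$ be a scalar
$C^1$ function and $x\leq\sigma(T)$. Integration by parts, followed by
\eqref{MLmat}, gives
\begin{equation}
\label{osc}
\left\|\int_0^xg(r)e^{Pr}\dd r\right\|\leq\frac{C\|g\|_{C^1}}{\omega},\qquad
\left\|\int_0^xg(r)E(r)\dd r\right\|\leq\frac{C\|g\|_{C^1}}{\omega^{\alpha}}.
\end{equation}
By \eqref{rep} and \eqref{MLmat},
$\mathcal{R}B=e^{\mathcal{C}}\mathcal{K}e^{-\mathcal{C}}W+O(1/\omega)$. The operators
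$\mathcal{C}\mathcal{K}$ and $\mathcal{K}\mathcal{C}$ have the kernels
\[
\gamma\sigma'(s)\int_s^t\psi(t-r)Z(r,s)\dd r
\quad\text{and}\quad
\gamma\int_s^tZ(t,r)\sigma'(r)\psi(r-s)\dd r.
\]
Taking $\sigma(r)-\sigma(s)$, respectively $\sigma(t)-\sigma(r)$, as the new
variable, we see from \eqref{osc} that both are $O(1/\omega)$. In the same way,
$\eta'*E$ and $\mathcal{C}\Sigma E$ are $O(\omega^{-\alpha})$. Now
$e^{\pm\mathcal{C}}-\Id$ is the product of $\mathcal{C}$ and a bounded operator that
commutes with it. Therefore
\begin{equation}
\label{approx}
\mathcal{R}B=\mathcal{K}W+O(1/\omega),\qquad
X(t)=e^{-bt}E(\sigma(t))+O(\omega^{-\alpha}).
\end{equation}
The method of steps then shows that $\|y\|,\|z\|\leq C$. Subtracting \eqref{env}
from \eqref{voc}, we obtain
\[
\|y(t)-z(t)\|\leq\frac{C}{(1+\omega t)^{\alpha}}
+C\int_0^{\max\{t-\tau,0\}}\|y(s)-z(s)\|\dd s.
\]
Since $\int_0^T(1+\omega s)^{-\alpha}\dd s\leq C\omega^{-\alpha}$, at most $J$ steps give
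\begin{equation}
\label{yz}
\|y(t)-z(t)\|\leq C(1+\omega t)^{-\alpha},\quad t\in[0,T].
\end{equation}
Near $t=0$ we use instead \eqref{approx} and $\|E(x)\|\leq K_\alpha$, which yield
\begin{equation}
\label{layer}
\|y(t)\|\leq K_\alpha+o(1),\quad 0\leq t\leq\omega^{-1/2}.
\end{equation}

\medskip
\noindent\emph{Step 2: detuned links have no effect after time $\tau$.} For
$t\geq0$, let $w(t)=e^{-\mathrm{i}\Omega\sigma(t)}z(t)$. By \eqref{env},
\begin{equation}
\label{weq}
w'=-(b+\gamma\sigma')w+\gamma\sigma'e^{-\mathrm{i}\Omega\sigma}Wz(\cdot-\tau)
\end{equation}
almost everywhere, so $\|w\|,\|w'\|\leq C$. Fix $\delta\in(0,1)$ and write
$W=W_0+W_1$, where $W_0$ retains exactly the links $(\rho,j)\to(\rho,j+1)$ with
$j\geq1$ and $|\rho-q|\leq\delta$. For $s\geq\tau$, the matrix
\[
F(s)=\sigma'(s)\,e^{-\mathrm{i}\Omega\sigma(s)}\,W_1\,e^{\mathrm{i}\Omega\sigma(s-\tau)}
\]
is a weighted shift. By \eqref{doppler}, each of its weights is a constant of
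modulus at most $m$ times $\sigma'(s)e^{-\mathrm{i}\Delta_{\rho,j}\sigma(s)}$, where
\begin{equation}
\label{detune}
\Delta_{\rho,j}=\omega_{\rho,j+1}-q\,\omega_{\rho,j}=
\begin{cases}
(1+q)\,\omega, & j=0,\\
\rho^{\,j-1}(\rho-q)\,\omega, & j\geq1.
\end{cases}
\end{equation}
On the links of $W_1$ we have $|\Delta_{\rho,j}|\geq\delta\omega$. Hence $F$ has a
primitive of norm at most $m/(\delta\omega)$. Integration by parts gives
\[
\int_\tau^tZ(t,s)W_1z(s-\tau)\sigma'(s)\dd s
=e^{\mathrm{i}\Omega\sigma(t)}\int_\tau^te^{-b(t-s)-\gamma(\sigma(t)-\sigma(s))}F(s)w(s-\tau)\dd s
=O(1/\omega).
\]
Consequently, for $\tau\leq t\leq T$,
\begin{equation}
\label{reduced}
z(t)=Z(t,\tau)z(\tau)+\gamma\int_\tau^tZ(t,s)W_0z(s-\tau)\sigma'(s)\dd s+O(1/\omega).
\end{equation}

\medskip
\noindent\emph{Step 3: the upper estimate.} Since
$\|Z(t,s)\|\leq e^{-\gamma(\sigma(t)-\sigma(s))}$, one has
\begin{equation}
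\label{convex}
\|Z(t,s_0)\|+\gamma\int_{s_0}^t\|Z(t,s)\|\sigma'(s)\dd s\leq1,\quad 0\leq s_0\leq t.
\end{equation}
With $s_0=0$, this and \eqref{env} give $\|z\|\leq\max\{1/\alpha,m\}=m$ on
$[0,\min\{\tau,T\}]$. Let
\[
\kappa_\delta(q)=\max\left\{\kappa(\rho):\ \rho\in q(\mathcal{P}),\ |\rho-q|\leq\delta\right\}.
\]
Then $\kappa_\delta(q)\geq\max\{1,\|W_0\|\}$. By \eqref{reduced}, \eqref{convex} with
$s_0=\tau$, and induction on $j$, we get
$\|z\|\leq m\kappa_\delta(q)^{j-1}+O(1/\omega)$ on $[0,\min\{j\tau,T\}]$. We use
\eqref{layer} for $t\leq\omega^{-1/2}$ and \eqref{yz} for larger $t$. As
$K_\alpha\leq m$, it follows that
\begin{equation}
\label{upper}
G_\theta\leq m\,\kappa_\delta(q)^{N-1}+o(1).
\end{equation}

\medskip
\noindent\emph{Step 4: the lower estimate.} Suppose that some $\rho\in Q$ satisfies
$|\rho-q|\leq\omega^{-2}$, and take
\[
\phi(s)=e^{\mathrm{i}\omega\sigma(s+\tau)}e_{\rho,0},\quad s\in[-\tau,0].
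\]
For $j\geq1$, let $w_j$ be the $(\rho,j)$ coordinate of $w$. Define
\[
(\mathcal{L}u)(t)=\gamma\int_0^te^{-b(t-s)-\gamma(\sigma(t)-\sigma(s))}u(s)\sigma'(s)\dd s,
\qquad a_1=\mathcal{L}1,\qquad a_{j+1}=\mathcal{L}\left[a_j(\cdot-\tau)\right],
\]
where $a_j$ and $w_j$ are extended by zero to negative times. By \eqref{env} and
\eqref{doppler}, we have $w_1=ma_1$ on $[0,\min\{\tau,T\}]$, and
\[
w_{j+1}=\kappa(\rho)\,e^{-\mathrm{i}q\omega_{\rho,j}\sigma(\tau)}\,
\mathcal{L}\left[e^{-\mathrm{i}\Delta_{\rho,j}\sigma}\,w_j(\cdot-\tau)\right],
\quad 1\leq j<J.
\]
Here $\Delta_{\rho,j}=O(1/\omega)$, by \eqref{detune}. By induction, there are
constants $\zeta_j$ of modulus one with
\begin{equation}
\label{chain}
w_j=\zeta_j\,m\,\kappa(\rho)^{j-1}a_j+O(1/\omega)\quad\text{on }[0,\min\{j\tau,T\}].
\end{equation}
Choose $d>0$ such that $(N-1)\tau+Nd\leq T$ throughout $\mathcal{P}$. Choose
$s_*,b_*>0$ such that $\sigma'\geq s_*$ on $[0,T]$ and $b\leq b_*$ throughout
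$\mathcal{P}$. The kernel of $\mathcal{L}$ is positive. For $d\leq t\leq T$, its mass
on $[t-d,t]$ is at least
\[
\beta_\gamma=\gamma\int_0^{s_*d}e^{-(\gamma+b_*/s_*)x}\dd x,
\]
and $\beta_\gamma\to1$ as $\gamma\to\infty$. By induction,
$a_j(t)\geq\beta_\gamma^{\,j}$ for $(j-1)\tau+jd\leq t\leq T$. Take $j=N$ and
$t=T\leq N\tau$. Then \eqref{yz} and \eqref{chain} give
\begin{equation}
\label{lower}
G_\theta\geq|w_N(T)|-o(1)\geq m\,\kappa(\rho)^{N-1}\beta_\gamma^{N}-o(1).
\end{equation}

\medskip
\noindent\emph{Step 5: choice of the parameters.} The function $\kappa$ is uniformly
continuous on $q(\mathcal{P})$. We first fix $\delta$ small and $\gamma$ large. We then
take $\omega$ large, and let $Q$ be a finite $\omega^{-2}$-net of $q(\mathcal{P})$.
This order is legitimate because the error terms are uniform in $Q$. Now
\eqref{upper} and \eqref{lower} give \eqref{profile}. If the lower estimate is needed
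only at $\theta_0$, we take $Q=\{q_{\theta_0}\}$, and the real dimension is $2J+2$.
\end{proof}

Theorems~\ref{thm1} and~\ref{thm2} match up to a constant factor.

\begin{theorem}
\label{thm3}
Let $f=0$, fix $\tau,T>0$, and let $N=\lceil T/\tau\rceil$.
\begin{description}
\item[(a)] Let $\theta=(\mu,\tau,T)$ with $\mu<1$. There is $C=C(\alpha,\theta)$ such
that, for every $m>K_\alpha$,
\[
m^{N}\leq\sup\left\{G_\theta(A,B):\ G_{\theta^c}(A,B)\leq m\right\}\leq Cm^{N}.
\]
The supremum is over all dimensions, and the lower bound already holds for $n=2N+2$.

\item[(b)] Let $T>\tau$, let $M\subset(0,1]$ be compact and nonempty, and let $h$ be a
continuous function on $M$ with
\[
\min_M h\geq K_\alpha,\qquad \max_M h\leq\Big(\min_M h\Big)^{N}.
\]
For each $\varepsilon>0$ there are real matrices $A$, $B$ such that
$|G_{(\mu,\tau,T)}(A,B)-h(\mu)|\leq\varepsilon$ for all $\mu\in M$.

\item[(c)] Let $T>\tau$ and $T/\tau\notin\mathbb{N}$. Each $\mu_0\in(0,1]$ has a compact
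neighborhood $M$ in $(0,1]$, and there is a constant $C$, such that for all $n$, $A$
and $B$,
\[
\max_{\mu\in M}G_{(\mu,\tau,T)}(A,B)\leq C\Big(\min_{\mu\in M}G_{(\mu,\tau,T)}(A,B)\Big)^{N}.
\]
\end{description}
\end{theorem}

\begin{proof}
(a) The upper bound is Theorem~\ref{thm1}. For the lower bound, let
$\mathcal{P}=\{\theta,\theta^c\}$. Both triples have the same $N$, while
$q_{\theta^c}=1<q_\theta$. Take $m'\in[K_\alpha,m)$ and $0<\varepsilon\leq m-m'$. Apply
Theorem~\ref{thm2} with $m'$ in place of $m$, with $\kappa(1)=1$ and
$\kappa(q_\theta)=m'$, requiring the lower estimate only at $\theta$. We obtain a system
of dimension $2N+2$ with $G_{\theta^c}\leq m$ and $G_\theta\geq(m')^N-\varepsilon$. Now
let $m'\to m$.

(b) Here $N\geq2$, and $\mu\mapsto q=\exp\left(\frac{(1-\mu)\tau}{\alpha\mu}\right)$ is a
homeomorphism of $M$ onto its image. Put $m=\min_M h$ and
$\kappa(q)=(h(\mu)/m)^{1/(N-1)}$. The assumptions on $h$ give $m\geq K_\alpha$ and
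$1\leq\kappa\leq m$. Apply Theorem~\ref{thm2} to $\mathcal{P}=M\times\{\tau\}\times\{T\}$.

(c) We have $T/N<\tau<T$, so \eqref{clock} holds for
$\theta=\bar\theta=(\mu_0,\tau,T)$. By continuity, it holds for all $\mu$ and $\bar\mu$
in a compact neighborhood of $\mu_0$. The uniform form of Theorem~\ref{thm1} gives the
claim.
\end{proof}

\begin{remark}
When $\mu=1$, the system and its companion coincide. The lower bound $m^N$ in part~(a)
nevertheless holds for $\mu$ arbitrarily close to $1$. For $T>\tau$, the passage to the
Caputo limit is therefore not uniform over the systems with companion gain at most
$m>K_\alpha$, even in dimension $2N+2$.
\end{remark}

% -----------------------------------------------

\section{Applications}

The first example shows what Theorem~\ref{thm1} can gain over \eqref{ZT1}. The other two
describe limits to further improvement.

\begin{example}
\label{ex1}
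Let $\mu<1$, $A=-a\,\Id$ and $\|B\|\leq a$, with $a>0$. Then $E$ and $k$ are scalar and
nonnegative, by the complete monotonicity of $x\mapsto E_\alpha(-x)$, and
$E(x)+a\int_0^xk(r)\dd r=1$. The method of steps gives $G_{\theta^c}=1$. By
Theorem~\ref{thm1}, the gain of \eqref{sys} is bounded independently of $a$, $B$ and $n$.
In contrast, the left side of \eqref{ZT1} is at least
\[
E_\alpha\left(a(T/\mu)^\alpha\right)\sim\frac1\alpha\exp\left(a^{1/\alpha}T/\mu\right),
\quad a\to\infty.
\]
\end{example}

\begin{example}
\label{ex2}
Take the parameters of the first example in \cite{ZT}, namely $\alpha=0.2$, $\mu=0.8$,
$\tau=0.2$ and $T=5$. Then $q=e^{1/4}$ and $N=25$. Let $m>K_{0.2}$. By
Theorem~\ref{thm3}(a), there are systems of the form \eqref{AB} in $\mathbb{R}^{52}$, with
frequencies
\[
-\omega,\quad \omega,\quad e^{1/4}\omega,\quad e^{2/4}\omega,\quad\ldots,\quad e^{6}\omega,
\]
whose companion has gain at most $m$ and whose own gain exceeds $m^{25}-1$.

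For nonlinear systems, a bound on the trajectories of the companion gives no bound at all
by itself. Add to this system a scalar state $\xi$, and let
\[
f(y,\xi)=\left(0,\ L\max\{\|y\|-m,0\}\right),\quad L>0.
\]
This term has Lipschitz constant $L$ and vanishes at the origin. It also vanishes along
all companion trajectories with $\|\phi\|_C\leq1$. The companion is thus finite time
stable with respect to $\{1,m+1,T\}$ for every $L$. In the GPFS, some history of norm at
most one, with zero $\xi$ component, drives $\|y\|$ above $m$. Then
$\xi(T)=L\,(V\max\{\|y\|-m,0\})(T)$ tends to infinity with $L$. The same argument applies
whenever $\mu<1$ and $T>\tau$.
\end{example}

\begin{example}
\label{ex3}
Let $T>\tau$ and $c_2/c_1>K_\alpha$, and let $M_+$ and $M_-$ be disjoint nonempty compact
subsets of $(0,1]$. Choose $m\geq K_\alpha$ with $m<c_2/c_1<m^2$. Apply
Theorem~\ref{thm3}(b) with $h=m$ on $M_+$ and $h=m^2$ on $M_-$. For small $\varepsilon$,
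we get one pair $(A,B)$ for which \eqref{sys} is finite time stable with respect to
$\{c_1,c_2,T\}$ for every $\mu\in M_+$, and for no $\mu\in M_-$.

The criteria of \cite{ZT} cannot follow such a pattern, because their left sides are
nonincreasing in $\mu$. Theorem~\ref{thm2} gives a lower bound for the cost of this
monotonicity. Let $\mathcal{B}_\theta(A,B)\geq G_\theta(A,B)$ be any bound valid for all
triples, and fix $\theta$ with $\mu<1$, as well as $m\geq K_\alpha$ and $\varepsilon>0$.

Suppose first that $\mathcal{B}$ is nonincreasing in $\mu$. Take
$\mathcal{P}=\{\theta,(1,\tau,T)\}$, $\kappa(q_\theta)=1$ and $\kappa(1)=m$. We obtain a
system with
\[
G_\theta\leq m+\varepsilon,\qquad
\mathcal{B}_\theta\geq G_{(1,\tau,T)}\geq m^N-\varepsilon.
\]
Suppose instead that $\mathcal{B}$ is independent of the delay, as \eqref{ZT1} is. Take
$\mathcal{P}=\{\theta,(\mu,T/j,T)\}$ with an integer $j>N$, and let $\kappa$ equal $1$ at
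$q_\theta$ and $m$ at the other ratio. Then $G_\theta\leq m+\varepsilon$ and
$\mathcal{B}_\theta\geq m^{j}-\varepsilon$. Since $j$ is arbitrary,
$\mathcal{B}_\theta$ is unbounded on systems of gain at most $m+\varepsilon$.
\end{example}

% -----------------------------------------------

\section{Conclusion}

For linear delayed GPFSs, the reduction to a Caputo system that underlies the criteria of
\cite{ZT} can be combined with any Caputo estimate. The price is a constant factor and the
power $\lceil T/\tau\rceil$, and for $\mu<1$ this power cannot be lowered. For $T>\tau$,
and away from integer values of $T/\tau$, the same power describes how much large gains
can vary locally with $\mu$. Our extremal systems use high frequencies, so $\|A\|$ is
large. We have not determined the best constant in Theorem~\ref{thm1}, the best exponent
when \eqref{clock} fails, or which profiles with values below $K_\alpha$ can occur.

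% -----------------------------------------------

\end{document}
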